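# Lipschitz stability of the inertial reflected–forward–backward splitting algorithm in finite dimensions and the critical Hölder exponent 2/3

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47H09, 47J25, 65K15

**Keywords:** Inertial method, Korn inequality, Lipschitz stability, Monotone inclusion, Quasi-nonexpansive operator, Reflected–forward–backward algorithm

**Abstract.** We determine how strongly the iterates of the reflected–forward–backward algorithm with two inertial parameters can depend on the starting points. Let $A$ be maximal monotone on $\mathbb R^l$, and let $B$ be monotone and $L$-Lipschitz with an $\alpha$-Hölder continuous Jacobian. The step size $\gamma$ satisfies an explicit bound, which reads $\gamma L<1/2$ without inertia. If $\alpha\ge 2/3$, then on bounded sets the iterates are Lipschitz functions of the starting points, uniformly in the number $N$ of iterations, and so is their limit. If $0<\alpha<2/3$, the Lipschitz constant is at most $\exp(CN^{(2-3\alpha)/(2+\alpha)})$. For $l\ge4$ this bound is optimal up to the value of $C$, for all admissible parameters and even when $A=0$. We also give a smooth planar example in which the iteration operator is not quasi-nonexpansive in any norm.

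## 1. Introduction

Consider a maximal monotone operator $A:\mathcal H\to2^{\mathcal H}$ and a monotone $L$-Lipschitz operator $B:\mathcal H\to\mathcal H$ on a real Hilbert space $\mathcal H$. The associated monotone inclusion problem is

$$\text{find } \hat x\in\mathcal H \text{ with } 0\in(A+B)\hat x. \tag{1.1}$$

Write $J_\gamma^A=(I+\gamma A)^{-1}$. When $B$ is cocoercive, (1.1) can be solved by the forward–backward algorithm [1]

$$x_{n+1}=J_\gamma^A(x_n-\gamma Bx_n). \tag{1.2}$$

For suitable $\gamma$, this algorithm iterates a nonexpansive map. A perturbation of the starting point, or an error made along the way, is therefore never amplified.

Tseng [2] dispensed with cocoercivity at the price of a second evaluation of $B$. One evaluation suffices for the method of Malitsky and Tam [3], and for the reflected–forward–backward (RFB) algorithm of Malitsky [4] and Cevher and Vũ [5]:

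$$x_{n+1}=J_\gamma^A\big(x_n-\gamma B(2x_n-x_{n-1})\big). \tag{1.3}$$

Izuchukwu, Reich and Shehu [6] added two inertial terms to (1.3) and proved weak convergence. In [6, Remark 3.2] they left open whether the operator behind (1.3) is quasi-nonexpansive, as the framework of [7] would require. Li, Sun, Wang, Zhang and Zhao [8, Lemma 4.3] have since shown that for *affine* $B$ in finite dimensions, under a step-size condition, it is nonexpansive for a quadratic seminorm on the product space.

**Dependence on the starting points.** Convergence theorems compare an orbit with a solution and do not control the ratio by which two nearby orbits separate. We ask how much of the stability of (1.2) survives in the inertial RFB algorithm when $B$ is nonlinear.

Such questions have been studied for minimization, partly because stability yields generalization bounds [9]. Exponential sensitivity has been found for Nesterov's method [10] and for mirror descent [11], and Runge–Kutta schemes can lose contractivity on convex gradient systems [12]. We know of no corresponding result for reflected splitting with nonlinear $B$.

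In this paper we answer the question in terms of the Hölder exponent $\alpha\in(0,1]$ of the Jacobian $B'$. Let $T$ be the iteration operator on $\mathcal H^3$, and put

$$\kappa=\max\Big\{0,\ \frac{2-3\alpha}{2+\alpha}\Big\}. \tag{1.4}$$

For a parameter range that contains the one in [6], we prove the following.

- In finite dimensions, $T^N$ is $\exp(CN^\kappa)$-Lipschitz on bounded sets, for every maximal monotone $A$. The bound is thus independent of $N$ when $\alpha\ge2/3$ (Theorem 3.1).
- For $\alpha<2/3$, the exponent $\kappa$ is optimal in every dimension $l\ge4$. No admissible step size or inertia lowers it (Theorem 4.1).
- Even for smooth, strongly monotone $B$, the operator $T$ need not be quasi-nonexpansive in any norm (Theorem 4.1). This answers the question in [6], read on the product space. It also shows that the stability above cannot be obtained by renorming.

A direct energy estimate gives the bound $\exp(CN^{1-\alpha})$ in every Hilbert space, which suggests that the threshold is $\alpha=1$. The improvement to $2/3$ comes from a rigidity of monotone maps: along an orbit, $B'$ cannot oscillate much in the directions in which it provides no damping. We prove this through a two-point inequality of Korn type.

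## 2. Preliminaries

We use the standard terminology of [13]. In particular, $J^A_\gamma$ is everywhere defined and nonexpansive. A map $T$ is quasi-nonexpansive if $\|TX-X^*\|\le\|X-X^*\|$ for all $X$ and all fixed points $X^*$. The letters $c,C$ denote positive constants that may change from line to line.

For a sequence $\{\xi_n\}$ and $\theta,\delta\in\mathbb R$, set

$$\Delta\xi_n=\xi_n-\xi_{n-1},\qquad \mathcal P\xi_n=\Delta\xi_n-\theta\Delta\xi_{n-1}-\delta\Delta\xi_{n-2},$$

$$\bar k=1-\theta-\delta,\qquad k(t)=\bar k-2(\theta+\delta)\cos t-2\delta\cos2t,\qquad k_*=\min_t k(t).$$

Since $\bar k$ is the mean of $k$, we have $\bar k\ge k_*$. Summation by parts gives

$$\Big|\sum_{n=m+1}^N\langle\Delta\xi_n,q_n\rangle\Big|\le\max_{m\le n\le N}\|\xi_n\|\Big(2\max_{m<n\le N}\|q_n\|+\sum_{n=m+2}^N\|\Delta q_n\|\Big). \tag{2.1}$$

The first lemma combines Dahlquist's G-stability argument [14] with the energy of [3].

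**Lemma 2.1.** *Let $0\le2\beta<k_*$, and let $\{\xi_n\}_{n\ge0}$ and $\{v_n\}_{n\ge2}$ satisfy $\|v_n\|\le\beta\|\Delta\xi_n\|$. There are numbers $Q_n$, $n\ge2$, such that*

$$c\sum_{j=0}^2\|\xi_{n-j}\|^2\le Q_n\le C\sum_{j=0}^2\|\xi_{n-j}\|^2$$

*and, for $n\ge3$,*

$$Q_n-Q_{n-1}+c\big(\|\Delta\xi_n\|^2+\|\Delta\xi_{n-1}\|^2\big)\le2\langle\mathcal P\xi_n-\Delta v_n,\xi_n\rangle.$$

*The constants depend only on $\theta,\delta,\beta$.*

**Proof.** By the Fejér–Riesz theorem, the nonnegative cosine polynomial $k(t)-k_*$ equals $|c_0+c_1e^{it}+c_2e^{2it}|^2$ with real $c_j$. Thus

$$c_0^2+c_1^2+c_2^2=\bar k-k_*,\qquad c_0c_1+c_1c_2=-\theta-\delta,\qquad c_0c_2=-\delta.$$

Write $g_n=\Delta\xi_n$ and define

$$\begin{aligned}G_n={}&(1-k_*)\|\xi_n\|^2-\theta\|\xi_{n-1}\|^2-\delta\|\xi_{n-2}\|^2+(1-k_*-c_0^2)\|g_n\|^2\\&-2(\theta+c_0c_1)\langle g_n,g_{n-1}\rangle+(\delta+c_2^2)\|g_{n-1}\|^2.\end{aligned}$$

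For $j=0,1,2$ we have

$$2\langle g_{n-j},\xi_n\rangle=\|\xi_{n-j}\|^2-\|\xi_{n-j-1}\|^2+\|g_{n-j}\|^2+2\sum_{0\le i<j}\langle g_{n-j},g_{n-i}\rangle.$$

Comparing coefficients, we obtain

$$2\langle\mathcal P\xi_n-k_*g_n,\xi_n\rangle=G_n-G_{n-1}+\|c_0g_n+c_1g_{n-1}+c_2g_{n-2}\|^2. \tag{2.2}$$

This identity holds for every sequence. If we replace all terms after $\xi_n$ by zero, it gives $G_n\ge G_{n+1}\ge G_{n+2}\ge G_{n+3}=0$. Hence $G_n\ge0$.

Put $c'=(k_*-2\beta)/4$ and

$$Q_n=G_n+k_*\|\xi_n\|^2-2\langle v_n,\xi_n\rangle+\tfrac{k_*}2\|g_n\|^2+c'\|g_{n-1}\|^2.$$

Then $Q_n\ge(k_*-\beta)\|\xi_n\|^2+2c'\|g_n\|^2+c'\|g_{n-1}\|^2$, and the upper bound is clear. The last assertion follows by adding to (2.2) the relations

$$2k_*\langle g_n,\xi_n\rangle=k_*\big(\|\xi_n\|^2-\|\xi_{n-1}\|^2+\|g_n\|^2\big),$$

$$-2\langle\Delta v_n,\xi_n\rangle\ge-2\langle v_n,\xi_n\rangle+2\langle v_{n-1},\xi_{n-1}\rangle-\beta\big(\|g_n\|^2+\|g_{n-1}\|^2\big).\qquad\square$$

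For monotone $B$, write $[x,y]=\langle Bx-By,x-y\rangle\ge0$.

**Lemma 2.2.** *If $B$ is monotone, then for all $x,y,u\in\mathcal H$,*

$$\big|\langle Bx-By,u\rangle+\langle B(x+u)-Bx,x-y\rangle\big|\le[x,y]+[x+u,y+u]+[x+u,x]+[y+u,y].$$

**Proof.** Denote the right-hand side by $\Sigma$. Expansion shows that $[x+u,y]+[x,y+u]=\Sigma$, so $0\le[x+u,y]\le\Sigma$. The expression inside the absolute value equals $[x+u,y]-([x,y]+[x+u,x])$, a difference of two numbers between $0$ and $\Sigma$. $\square$

For the rest of this section, let $B:\mathbb R^l\to\mathbb R^l$ be monotone and differentiable, with $\|B'(x)-B'(y)\|\le M\|x-y\|^\alpha$. Fix a smooth $\varphi\ge0$ with integral one and support in the unit ball. Put

$$\varphi_r(h)=r^{-l}\varphi(h/r),\qquad B_r'(x)=\int B'(x+h)\varphi_r(h)\,dh.$$

Then $\|B_r'-B'\|\le Mr^\alpha$, and $B_r'$ is $Cr^{\alpha-1}$-Lipschitz. For a unit vector $f$ and $0<r\le1$, define

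$$z(x)=\big(B'_{r/2}(x)-B'_r(x)\big)f=\int B(x+h)\Phi(h)\,dh,\qquad\Phi=\partial_f(\varphi_r-\varphi_{r/2}). \tag{2.3}$$

The kernel $\Phi$ is supported in $\{\|h\|\le r\}$, and

$$|\Phi|\le Cr^{-l-1},\quad\|\nabla\Phi\|\le Cr^{-l-2},\quad\|z\|\le Cr^\alpha,\quad\|z'\|\le Cr^{\alpha-1}. \tag{2.4}$$

Korn's inequality rests on the fact that the symmetric part of a Jacobian controls the variation of the whole Jacobian (see [15]). The next lemma is a discrete statement of this kind. It involves the damping $\langle B'e,e\rangle$ only at two points, and not on the segment between them.

**Lemma 2.3.** *For $x,y\in\mathbb R^l$ and $\|e\|\le1$, put*

$$\Gamma=r^{-l-2}\int_{\|h\|\le2r}[x+h,y+h]\,dh,\qquad E=\langle(B'(x)+B'(y))e,e\rangle+r^\alpha.$$

*Then, with $C$ depending only on $l$ and $M$,*

$$\big|\langle z(x)-z(y)+z'(x)^*(x-y),e\rangle\big|\le C\big(\Gamma+\sqrt{\Gamma E}\big).$$

**Proof.** Define

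$$b(h)=\langle B(x+h)-B(y+h),e\rangle,\qquad\psi(h)=\langle B(x+h),x-y\rangle,$$

$$\chi_t(h)=tb(h)+\psi(h+te)-\psi(h).$$

The quantity to be estimated is $\big|\int(b+\partial_e\psi)\Phi\big|$.

Let $0\le t\le\tau\le r$ and $\|h\|\le r$. Hölder continuity of $B'$ gives $|\partial_eb(h)|\le CE$ and

$$[x+h+te,x+h]+[y+h+te,y+h]\le Ct^2E.$$

Lemma 2.2, applied to $x+h$, $y+h$ and $te$, therefore yields

$$\int_{\|h\|\le r}|\chi_t(h)|\,dh\le Cr^l(r^2\Gamma+\tau^2E).$$

Direct differentiation shows that $b+\partial_e\psi=\partial_t\chi_t-\partial_e\chi_t+t\,\partial_eb$. Average over $0\le t\le\tau$ and integrate against $\Phi$. Since $\chi_0=0$,

$$\int(b+\partial_e\psi)\Phi=\frac1\tau\int\chi_\tau\Phi+\frac1\tau\int_0^\tau\!\!\int\chi_t\,\partial_e\Phi\,dh\,dt+\frac\tau2\int(\partial_eb)\Phi.$$

By (2.4), the absolute value is at most $C(r\Gamma/\tau+\tau E/r)$. It remains to take the infimum over $0<\tau\le r$. $\square$

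## 3. The algorithm and its Lipschitz stability

We impose the following hypotheses on the operators.

**Assumption 3.1.**

(a) $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz on $\mathcal H$, and (1.1) has a solution $\hat x$.

(b) $B$ is differentiable, and $\|B'(x)-B'(y)\|\le M\|x-y\|^\alpha$ for all $x,y$, where $M>0$ and $0<\alpha\le1$.

**Algorithm 1** (*Inertial RFB algorithm* [6]). Given $x_{-1},x_0,x_1\in\mathcal H$, compute for $n\ge1$

$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\ y_n=2x_n-x_{n-1},\\ x_{n+1}=J_\gamma^A(w_n-\gamma By_n).\end{cases}$$

**Assumption 3.2.** The parameters $\theta,\delta\in\mathbb R$ and $\gamma$ satisfy $0<2\gamma L<k_*$.

**Remark 3.1.** We have $k_*\ge1-3|\theta|-5|\delta|$, while [6, Assumption 3.2] implies $(1+\sqrt2)\gamma L<1-7\theta-9|\delta|$. All parameters allowed there are thus covered. For $\theta=\delta=0$ our condition is $\gamma L<1/2$. Shehu [16] has shown that (1.3) can diverge geometrically on a linear problem when $\gamma L>1/2$.

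Let $T:\mathcal H^3\to\mathcal H^3$ be the map $(x_1,x_0,x_{-1})\mapsto(x_2,x_1,x_0)$, and give $\mathcal H^3$ the maximum norm. Denote by $\mathbb B_\varrho$ the closed ball of radius $\varrho$ about $(\hat x,\hat x,\hat x)$, and by $\operatorname{Lip}_\varrho(T^N)$ the Lipschitz constant of $T^N$ on this ball.

After a translation, $\hat x=0$. Moving the constant $B0$ from $B$ to $A$ does not change $T$, so we assume $B0=0$ and $0\in A0$. In the following lemmas, $\{x_n\}$ is an orbit starting in $\mathbb B_\varrho$. Constants may depend on $\theta,\delta,\gamma,L,M,\alpha,\varrho$, and on $l$ when $\mathcal H=\mathbb R^l$ is assumed, but not otherwise on $A$, $B$ or the orbit. Put $y_0=2x_0-x_{-1}$ and

$$d_n=\Delta x_n,\qquad a_n=\Delta d_n=x_n-y_{n-1}.$$

For $n\ge2$, the algorithm gives

$$p_n:=-\mathcal Px_n-\gamma By_{n-1}\in\gamma Ax_n,\qquad u_n:=p_n+\gamma Bx_n\in\gamma(A+B)x_n. \tag{3.1}$$

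We first collect estimates for a single orbit. Part (ii) follows the idea, used in [17], of a nonincreasing potential for the residual.

**Lemma 3.1.** *Let Assumptions 3.1(a) and 3.2 hold.*

(i) *We have $\|x_n\|\le C_0\varrho$, with $C_0$ independent of $\varrho$, and $\sum_n(\|d_n\|^2+\|\Delta y_n\|^2)\le C$.*

(ii) *There is a nonincreasing sequence $\{V_n\}_{n\ge2}$, bounded above and below by constant multiples of $\sum_{j=0}^2\|d_{n-j}\|^2$, such that*

$$V_m\le\frac Cm,\qquad\sum_{n>m}\big(\|a_n\|^2+[x_n,x_{n-1}]\big)\le CV_m\qquad(m\ge2).$$

**Proof.** (i) Apply Lemma 2.1 with $\beta=\gamma L$, $\xi_n=y_n$ and $v_n=\gamma(By_n-By_{n-1})$. By (3.1),

$$\mathcal Py_n-\Delta v_n=-(2p_n-p_{n-1})-\gamma By_n\qquad(n\ge3).$$

Set $\pi_n=\langle p_n,x_n\rangle\ge0$. We have $\langle By_n,y_n\rangle\ge0$ and

$$\langle2p_n-p_{n-1},y_n\rangle=2\pi_n-\pi_{n-1}+2\langle\Delta p_n,d_n\rangle\ge\pi_n-\pi_{n-1}.$$

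Hence $Q_n+2\pi_n+c\|\Delta y_n\|^2\le Q_{n-1}+2\pi_{n-1}$. The initial value $Q_2+2\pi_2$ is at most $\varrho^2$ times a constant depending only on $\theta,\delta,\gamma L$. This bounds $\|y_n\|$ and $\sum\|\Delta y_n\|^2$. The bounds for $x_n$ and $d_n$ follow from $x_n=(y_n+x_{n-1})/2$.

(ii) Apply Lemma 2.1 with $\xi_n=d_n$ and $v_n=\gamma(Bx_n-By_{n-1})$, and call the resulting energy $V_n$. Now $\mathcal Pd_n-\Delta v_n=-\Delta u_n$ and $\langle\Delta u_n,d_n\rangle\ge\gamma[x_n,x_{n-1}]$. Therefore

$$V_n+c\|a_n\|^2+2\gamma[x_n,x_{n-1}]\le V_{n-1}.$$

By (i), $\sum V_n\le C$, and both estimates follow. $\square$

In finite dimensions more is true, because velocities at widely separated times are almost orthogonal.

**Lemma 3.2.** *Let Assumptions 3.1(a) and 3.2 hold with $\mathcal H=\mathbb R^l$, and put $\nu_j=2^jV_{2^j}$. Then $\sum_{j\ge1}\nu_j^p\le C_p$ for every $p>0$, and $\sum_n\|a_n\|\le C$.*

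**Proof.** For $j\ge2$, let $I_j=\{2^j+1,\dots,2^{j+1}\}$. Lemma 3.1 gives

$$\sum_{n\in I_j}\|a_n\|\le C\sqrt{\nu_j}\le C,\qquad\|d_n\|+\|a_n\|\le Cn^{-1/2}. \tag{3.2}$$

Since

$$u_n+\bar kd_n=\gamma(Bx_n-By_{n-1})-(\theta+\delta)a_n-\delta a_{n-1},$$

we also have $\|u_n\|\le Cn^{-1/2}$ and $\sum_{n\in I_i}\|u_n+\bar kd_n\|\le C$. Using boundedness of the orbit and $2\langle d_n,x_n\rangle\ge\|x_n\|^2-\|x_{n-1}\|^2$, we deduce

$$\Big\|\sum_{n\in I_i}u_n\Big\|\le C,\qquad\sum_{n\in I_i}\langle u_n,x_n\rangle\le C.$$

For $m\ge2^j$, monotonicity of $A+B$ gives $\langle u_n,x_m\rangle\le\langle u_n,x_n\rangle+C2^{-j/2}$, and the right-hand side is nonnegative. We sum over $I_i$, use $|t|=2\max\{t,0\}-t$, and replace $u_n$ by $-\bar kd_n$. This yields

$$\sum_{n\in I_i}|\langle d_n,x_m\rangle|\le C(1+2^{i-j/2})\qquad(m\ge2^j). \tag{3.3}$$

For every vector $w$, summation by parts gives

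$$\sum_{m\in I_j}\langle w,d_m\rangle^2\le\|w\|\sum_{m=2^j}^{2^{j+1}}\omega_m|\langle w,x_m\rangle|.$$

Here $\omega_m=\|a_{m+1}\|$ at interior indices, and the two end weights are $\|d_{2^j+1}\|$ and $\|d_{2^{j+1}}\|$. By (3.2), $\sum\omega_m\le C$. Set $S_j=\sum_{n\in I_j}d_nd_n^{\mathsf T}$. Taking $w=d_n$ and using (3.3), we obtain

$$\operatorname{tr}(S_iS_j)\le C\big(2^{-i/2}+2^{(i-j)/2}\big)\qquad(i<j). \tag{3.4}$$

Let $s_j=\operatorname{tr}S_j$ and fix an integer $b\ge1$. Let $\mathcal J$ be a finite set of indices $j\ge4b$ that are congruent modulo $4b$ and satisfy $2^{-b}<s_j\le2^{1-b}$. For $S=\sum_{j\in\mathcal J}S_j$, the bounds (3.4) and $\operatorname{tr}(S_j^2)\le s_j^2$ give

$$|\mathcal J|^24^{-b}\le(\operatorname{tr}S)^2\le l\operatorname{tr}(S^2)\le C|\mathcal J|4^{-b}.$$

Thus $|\mathcal J|\le C$. In total, at most $Cb$ indices satisfy $2^{-b}<s_j\le2^{1-b}$. Since also $\sum s_j\le C$, we conclude that $\sum s_j^p\le C_p$.

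Finally, $\nu_{j+1}\le2\sum_{n\in I_j}V_n\le C(s_j+s_{j-1})$ for $j\ge3$. This proves the first claim. The second follows from (3.2) and the case $p=1/2$. $\square$

The next lemma is the rigidity estimate mentioned in the introduction.

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold with $\mathcal H=\mathbb R^l$. For vectors $e_1,\dots,e_N$ of norm at most one, put*

$$R_n=\langle B'(y_{n-1})e_n,e_n\rangle+\|\Delta e_n\|^2,\qquad R=\sum_{n=2}^NR_n.$$

*For every $\epsilon>0$ there is a constant $C_\epsilon$, independent of $N$ and of these vectors, such that*

$$\sum_{n=3}^N\big\|\big(B'(y_{n-1})-B'(y_{n-2})\big)^*e_n\big\|^2\le\epsilon R+C_\epsilon N^\kappa.$$

**Proof.** *Step 1: translates of the orbit.* Fix $0<r\le1$ and $4\le m<N$. In Steps 1 and 2, sums run over $m<n\le N$. Let $\Gamma_n$ be the quantity $\Gamma$ of Lemma 2.3 for the pair $(x_n,x_{n-1})$, and set

$$\lambda=r^\alpha,\qquad\sigma_n=\Gamma_n+r^{\alpha-1}(\|a_n\|+\|a_{n-1}\|),\qquad D=r^{-2}V_m+r^{\alpha-1}.$$

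The vectors $\rho_n=\frac12(B(x_n+h)+B(x_n-h))-Bx_n$ satisfy $\|\rho_n\|\le M\|h\|^{1+\alpha}$ and

$$\tfrac12\big([x_n+h,x_{n-1}+h]+[x_n-h,x_{n-1}-h]\big)=[x_n,x_{n-1}]+\langle\Delta\rho_n,d_n\rangle.$$

By (2.1) and Lemmas 3.1 and 3.2, the sum of these expressions is at most $C(V_m+\|h\|^{1+\alpha})$. Integration over $\|h\|\le2r$, and Lemma 3.2 for the remaining part of $\sigma_n$, give

$$\sum\sigma_n\le CD. \tag{3.5}$$

*Step 2: one scale.* Let $z$ be given by (2.3), and put

$$\zeta_n=z(x_n)-z(x_{n-1}),\qquad q_n=z'(x_n)^*d_n.$$

Then $\|\zeta_n\|\le C\lambda$ and $\|q_n\|\le Cr^{\alpha-1}\le CD$. Moreover,

$$\Delta q_n=-\int[x_n+h,x_{n-1}+h]\,\nabla\Phi(h)\,dh+z'(x_{n-1})^*a_n,$$

so $\|\Delta q_n\|\le C\sigma_n$.

We use Lemma 2.3 twice. For every unit vector $e$ we have $E\le C$, whence

$$\|\zeta_n+q_n\|\le C(\sigma_n+\sqrt{\sigma_n}). \tag{3.6}$$

Next take $e=e_n$. The quadratic form of $B'(y_{n-2})$ is nonnegative, so

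$$\langle B'(y_{n-2})e_n,e_n\rangle\le2R_{n-1}+2L\|\Delta e_n\|^2.$$

Also, $\|B'(x_n)-B'(y_{n-1})\|\le M\|a_n\|^\alpha\le M(\lambda+r^{\alpha-1}\|a_n\|)$, and likewise at $n-1$. Thus $E\le C(\lambda+\sigma_n+R_n+R_{n-1})$, and

$$|\langle\zeta_n+q_n,e_n\rangle|\le C\big(\sigma_n+R_n+R_{n-1}+\sqrt{\lambda\sigma_n}\big). \tag{3.7}$$

By (2.1), (3.5) and (3.6),

$$\sum\|\zeta_n\|^2=\sum\langle\zeta_n,\zeta_n+q_n\rangle-\sum\langle\zeta_n,q_n\rangle\le C\lambda D+C\sqrt D\Big(\sum\|\zeta_n\|^2\Big)^{1/2}.$$

Hence $\sum\|\zeta_n\|^2\le CD$. Using (3.6) again, together with $\|\Delta e_n\|\le2$, we get

$$\sum\|q_n\|\|\Delta e_n\|\le C(D+R).$$

Put $\tilde q_n=\langle q_n,e_n\rangle e_n$. Then $\|\Delta\tilde q_n\|\le\|\Delta q_n\|+2\|q_n\|\|\Delta e_n\|$, so (2.1) gives $|\sum\langle\zeta_n,\tilde q_n\rangle|\le C\lambda(D+R)$. By (3.7),

$$\begin{aligned}\sum\langle\zeta_n,e_n\rangle^2&=\sum\langle\zeta_n,e_n\rangle\langle\zeta_n+q_n,e_n\rangle-\sum\langle\zeta_n,\tilde q_n\rangle\\&\le C\lambda(D+R)+C\sqrt{\lambda D}\Big(\sum\langle\zeta_n,e_n\rangle^2\Big)^{1/2}.\end{aligned}$$

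The left-hand side is therefore at most $C\lambda(D+R)$.

Now choose $m=m(r)$ as the least number $2^j$, $j\ge2$, with $V_m\le mr^{2+\alpha}$. Each index $n\le m$ contributes at most $C\lambda^2$. Whether or not $m<N$, we obtain

$$\Big(\sum_{n=3}^N\langle\zeta_n,e_n\rangle^2\Big)^{1/2}\le C\big(r^\alpha\sqrt{m(r)}+r^{\alpha-1/2}+r^{\alpha/2}\sqrt R\big). \tag{3.8}$$

*Step 3: summation over scales.* From now on, all scales are integer powers of two. Fix $r_0\le1$, and let $r_1$ be the largest scale not exceeding $\min\{r_0,N^{-2/(2+\alpha)}\}$. Decompose

$$B'=B'_{r_0}+\sum_{r_1<r\le r_0}(B'_{r/2}-B'_r)+(B'-B'_{r_1}).$$

Along $x_2,\dots,x_N$, the increments of the first term have $\ell^2$-norm at most $Cr_0^{\alpha-1}$. Those of the last term have $\ell^2$-norm at most $C\sqrt N\,r_1^\alpha\le CN^{\kappa/2}$.

Every scale in the middle sum satisfies $r>N^{-2/(2+\alpha)}$. Hence

$$r^{\alpha-1/2}=r^{\alpha/4}r^{(3\alpha-2)/4}\le r^{\alpha/4}N^{\kappa/2}.$$

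If $m(r)=2^j$ with $j\ge3$, then minimality gives $r^{2+\alpha}<4^{1-j}\nu_{j-1}$. In particular $2^j\le CN$. Summing a geometric series, we find

$$\sum_{r:\,m(r)=2^j}r^\alpha\sqrt{m(r)}\le C2^{j/2}\big(4^{-j}\nu_{j-1}\big)^{\alpha/(2+\alpha)}\le CN^{\kappa/2}\nu_{j-1}^{\alpha/(2+\alpha)}.$$

These bounds are summable in $j$ by Lemma 3.2. The scales with $m(r)=4$ contribute at most $C$.

We sum (3.8) over the scales and let $f$ run through an orthonormal basis. This gives

$$\Big(\sum_{n=3}^N\big\|(B'(x_n)-B'(x_{n-1}))^*e_n\big\|^2\Big)^{1/2}\le C\big(r_0^{\alpha/2}\sqrt R+r_0^{\alpha-1}+N^{\kappa/2}\big),$$

where $C$ does not depend on $r_0$. By Lemma 3.2 and Hölder's inequality,

$$\sum_{n=2}^N\|B'(x_n)-B'(y_{n-1})\|^2\le M^2\sum_{n=2}^N\|a_n\|^{2\alpha}\le CN^{\max\{0,1-2\alpha\}}\le CN^\kappa.$$

We may therefore replace $x_n$ by $y_{n-1}$. Choosing $r_0$ small in terms of $\epsilon$ completes the proof. $\square$

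**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\varrho>0$ and $N\ge1$.*

(i) *If $\mathcal H=\mathbb R^l$, then $\operatorname{Lip}_\varrho(T^N)\le\exp(CN^\kappa)$, with $\kappa$ given by (1.4). In particular,*

$$\sup_N\operatorname{Lip}_\varrho(T^N)<\infty\quad\text{if }\alpha\ge\tfrac23.$$

(ii) *In every real Hilbert space, $\operatorname{Lip}_\varrho(T^N)\le\exp(CN^{1-\alpha})$.*

*The constant depends only on $\theta,\delta,\gamma,L,M,\alpha,\varrho$ and, in (i), on $l$.*

**Proof.** Consider a sequence $\{\xi_n\}_{n\ge-1}$ satisfying

$$\langle\mathcal P\xi_n+K_n(2\xi_{n-1}-\xi_{n-2}),\xi_n\rangle\le0\qquad(n\ge2), \tag{3.9}$$

where the $K_n$ are monotone linear operators of norm at most $\gamma L$. By the Cauchy–Schwarz inequality, $\|\xi_n\|\le C\max_{1\le j\le3}\|\xi_{n-j}\|$.

Apply Lemma 2.1 with $v_n=K_n\Delta\xi_n$. We have

$$K_n(2\xi_{n-1}-\xi_{n-2})=K_n\xi_n-\Delta v_n+(\Delta K_n)\Delta\xi_{n-1}.$$

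Young's inequality therefore gives, for $n\ge3$,

$$Q_n-Q_{n-1}+c\|\Delta\xi_n\|^2+2\langle K_n\xi_n,\xi_n\rangle\le C\|(\Delta K_n)^*\xi_n\|^2. \tag{3.10}$$

Moreover,

$$\|\xi_n\|^2\le CQ_{n-1}. \tag{3.11}$$

(i) Let the starting triple move at unit speed along a segment in $\mathbb B_\varrho$. Since $T$ is Lipschitz, each $x_n$ is a Lipschitz function of the parameter. For almost every parameter value, all the derivatives $\xi_n$ exist. By (3.1) and monotonicity of $A$, they satisfy (3.9) with $K_n=\gamma B'(y_{n-1})$.

Put $\mu_n=\max_{j\le n}\|\xi_j\|$, so that $\mu_1=1$, and let $e_n=\xi_n/\mu_n$ for $n\ge1$. Since $\mu_n-\mu_{n-1}\le\|\Delta\xi_n\|$, we have $\|\Delta e_n\|\le2\|\Delta\xi_n\|/\mu_n$. Dividing (3.10) by $\mu_n^2$ gives

$$\frac{Q_n-Q_{n-1}}{\mu_n^2}+cR_n\le C\|(\Delta K_n)^*e_n\|^2.$$

Sum over $3\le n\le N$, note that $R_2\le C$, and apply Lemma 3.3 with $\epsilon$ small enough to absorb $R$. After summation by parts, the result is

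$$\frac{Q_N}{\mu_N^2}-\frac{Q_2}{\mu_2^2}+\sum_{n=3}^NQ_{n-1}\big(\mu_{n-1}^{-2}-\mu_n^{-2}\big)\le CN^\kappa.$$

If $\mu_n>\mu_{n-1}$, then $\mu_n^2=\|\xi_n\|^2\le CQ_{n-1}$ by (3.11). Hence each summand is at least

$$c\big(\mu_n^2/\mu_{n-1}^2-1\big)\ge2c\log(\mu_n/\mu_{n-1}).$$

As $Q_2$ and $\mu_2$ are bounded, $\log\mu_N\le CN^\kappa$. Integration along the segment proves (i).

(ii) Take two orbits starting in $\mathbb B_\varrho$. Their difference $\xi_n=x_n-\tilde x_n$ satisfies (3.9) with

$$K_n=\gamma\int_0^1B'\big(ty_{n-1}+(1-t)\tilde y_{n-1}\big)\,dt.$$

By (3.10) and (3.11), $Q_n\le(1+C\|\Delta K_n\|^2)Q_{n-1}$. Also,

$$\|\Delta K_n\|\le\gamma M\big(\|\Delta y_{n-1}\|+\|\Delta\tilde y_{n-1}\|\big)^\alpha.$$

Lemma 3.1(i) and Hölder's inequality give $\sum_{n\le N}\|\Delta K_n\|^2\le CN^{1-\alpha}$, and (ii) follows. $\square$

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with $\mathcal H=\mathbb R^l$ and $\alpha\ge2/3$.*

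(i) *Every orbit converges to a solution of (1.1), and the limit is a Lipschitz function of the starting triple on bounded sets.*

(ii) *For every $\varrho>0$ there is $\Lambda\ge1$ with the following property. If $X_0\in\mathbb B_\varrho$, $\|X_{n+1}-TX_n\|\le\epsilon_n$ and $\Lambda\sum_n\epsilon_n\le1$, then*

$$\|X_n-T^nX_0\|\le\Lambda\sum_{j<n}\epsilon_j\quad\text{for all }n.$$

**Proof.** (i) Since $u_n\to0$ and the graph of $A+B$ is closed, a cluster point $\bar x$ of the bounded orbit solves (1.1). As $d_n\to0$, three consecutive iterates come arbitrarily close to $\bar x$. Lemma 3.1(i), restarted there with center $\bar x$, gives $x_n\to\bar x$. Now pass to the limit in Theorem 3.1(i).

(ii) Let $\Lambda\ge1$ bound the Lipschitz constants of all powers of $T$ on $\mathbb B_{C_0\varrho+1}$. We have

$$X_n-T^nX_0=\sum_{j<n}\big(T^{n-1-j}X_{j+1}-T^{n-1-j}TX_j\big).$$

Omitting the last term gives $TX_{n-1}-T^nX_0$. By induction, $X_n$ and $TX_{n-1}$ lie in $\mathbb B_{C_0\varrho+1}$ and the stated bound holds. $\square$

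## 4. Examples and sharpness

The three examples of this section prove the following theorem.

**Theorem 4.1.** *Fix $\theta,\delta,\gamma,L$ satisfying Assumption 3.2, and let $A=0$ and $\hat x=0$.*

(i) *There is a smooth, strongly monotone, $L$-Lipschitz operator $B$ on $\mathbb R^2$, with Lipschitz Jacobian, for which $T$ is not quasi-nonexpansive in any norm on $(\mathbb R^2)^3$. If $\delta=0$, the same holds for the map $(x_1,x_0)\mapsto(x_2,x_1)$ on $(\mathbb R^2)^2$.*

(ii) *Let $0<\alpha<2/3$, $M>0$, $\varrho>0$ and $l\ge4$. There is $c>0$ such that, for every sufficiently large $N$, some $B$ on $\mathbb R^l$ satisfying Assumption 3.1 has*

$$\operatorname{Lip}_\varrho(T^N)\ge\exp(cN^\kappa).$$

(iii) *For the same $\alpha,M,l$, there is a single $B$ satisfying Assumption 3.1 such that, for every $\varrho>0$, the bound $\operatorname{Lip}_\varrho(T^N)\ge\exp(N^\kappa/\log N)$ holds for infinitely many $N$.*

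We identify $\mathbb R^2$ with $\mathbb C$ and write $P(q)=(1-q)(1-\theta q-\delta q^2)$. The growth in all three examples comes from a skew Jacobian whose sign alternates.

**Lemma 4.1.** *For all sufficiently small $b>0$, the recursion*

$$\mathcal P\xi_{n+1}+ib(-1)^n(2\xi_n-\xi_{n-1})=0 \tag{4.1}$$

*has a solution $\xi_n=t^{-n}(1+i(-1)^nY)$ with $-1\le Y\le1$ and $1/2\le t\le e^{-cb^2}$. Here $c>0$ depends only on $\theta,\delta$.*

**Proof.** Separating real and imaginary parts turns (4.1) into

$$P(t)=bYt(2+t),\qquad YP(-t)=bt(2-t).$$

We take $Y=bt(2-t)/P(-t)$ and solve $P(t)P(-t)=b^2t^2(4-t^2)$. Since $P(1)=0$, $P'(1)=-\bar k<0$ and $P(-1)=2k(\pi)>0$, the implicit function theorem gives a root

$$t=1-\frac{3b^2}{2\bar k\,k(\pi)}+O(b^4).\qquad\square$$

**Example 1** (*Failure of quasi-nonexpansiveness*). Fix $b<\gamma L$ as in Lemma 4.1, and let $\mu>0$ be small. Choose a smooth $\psi:[0,\infty)\to[-1,1]$ that equals $1$ near zero, equals $-1$ near infinity, and satisfies $|r\psi'(r)|\le\gamma\mu/(2b)$. This is possible because $\int_1^\infty dr/r=\infty$. Define

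$$Bv=\big(\mu+i(b/\gamma)\psi(|v|)\big)v,\qquad v\in\mathbb C.$$

The Jacobian differs from multiplication by $\mu+i(b/\gamma)\psi(|v|)$ by at most $\mu/2$ in norm. Thus $B$ is strongly monotone, and it is $L$-Lipschitz for small $\mu$. Its Jacobian is smooth and constant outside a compact set, hence Lipschitz.

Let $T_\pm$ be the linear iteration operators associated with $v\mapsto(\mu\pm ib/\gamma)v$. Then

$$T_+X=\lim_{s\downarrow0}s^{-1}T(sX),\qquad T_-X=\lim_{s\to\infty}s^{-1}T(sX).$$

If $T$ were quasi-nonexpansive in some norm, both $T_+$ and $T_-$ would have operator norm at most one. For $\mu=0$, however, Lemma 4.1 shows that $T_+T_-$ has the eigenvalue $t^{-2}>1$. Its spectral radius still exceeds one for small $\mu>0$, a contradiction. When $\delta=0$, the same argument applies without the third component. This proves Theorem 4.1(i).

**Example 2** (*The optimal growth*). As Attia and Koren [10] did for Nesterov's method, we prescribe the Jacobians along one orbit. Here this must be done while preserving both monotonicity and the Hölder bound. It suffices to work on $\mathbb C^2=\mathbb R^4$, since $B$ can be extended by zero in further coordinates. Constants in this example do not depend on $N$.

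*The orbit.* Put

$$\eta=N^{-1/2},\qquad\omega=\exp\big(i\eta-k(0)\eta^2/\bar k\big),\qquad\mu=-\frac{P(\omega^{-1})}{\gamma(2\omega^{-1}-\omega^{-2})}.$$

Then $x_n=(\varrho/2)\omega^n$ is an orbit of Algorithm 1 for the operator $x\mapsto\mu x$ on $\mathbb C$. From $P(e^{-z})=\bar kz-k(0)z^2/2+O(z^3)$ and $2e^{-z}-e^{-2z}=1+O(z^2)$, we obtain

$$\gamma\mu=-i\bar k\eta+\tfrac12k(0)\eta^2+O(\eta^3).$$

Thus $|\mu|\le C\eta$ and $\operatorname{Re}\mu\ge c\eta^2$ for large $N$.

The points $y_n=(2-\omega^{-1})x_n$, $1\le n\le N$, have moduli between $c$ and $\varrho$. They are also $c\eta$-separated. Indeed, if $1\le|n-n'|\le\pi/\eta$, the angle between $y_n$ and $y_{n'}$ is at least $\eta$. If $|n-n'|>\pi/\eta$, their moduli differ by at least $c\eta$.

A sum of disjoint bumps therefore gives a smooth $\phi:\mathbb C\to[-1,1]$ with

$$\phi(y_n)=(-1)^n\quad(1\le n\le N),\qquad\|\nabla\phi\|\le C\eta^{-1},\qquad\|\nabla^2\phi\|\le C\eta^{-2}.$$

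Its support lies in $\{|x|>2a\}$ for some $a>0$ independent of $N$.

*The operator.* Let

$$s=\eta^{4/(2+\alpha)}\le\eta,\qquad G(v)=\frac v{1+|v|^2},\qquad F(v)=v-G(v).$$

For a small $\epsilon>0$, define

$$B(x,v)=\Big(\mu x,\ \epsilon s^{1+\alpha}\big(F(v/s)+i\epsilon\phi(x)G(v/s)\big)\Big). \tag{4.2}$$

The second component has first derivatives bounded by $C\epsilon s^\alpha$ and second derivatives bounded by $C\epsilon s^{\alpha-1}$. Hence $B'$ has $\alpha$-Hölder constant at most $C\epsilon$, which is at most $M$ for small $\epsilon$. Moreover, $B0=0$ and $\sup\|B'\|\to0$ as $N\to\infty$.

To check monotonicity, put $h=|v|^2/(s^2+|v|^2)$. Direct calculation gives

$$\langle F'(v/s)w,w\rangle\ge h|w|^2,\qquad|\langle iG'(v/s)w,w\rangle|\le2h|w|^2,\qquad|G(v/s)|\le\sqrt h.$$

Our choice of $s$ means that $s^{1+\alpha}/\eta=\eta s^{\alpha/2}$. The quadratic form of $B'(x,v)$ at $(u,w)$ is therefore at least

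$$c\eta^2|u|^2+\epsilon(1-2\epsilon)s^\alpha h|w|^2-C\epsilon^2\eta s^{\alpha/2}\sqrt h\,|u||w|.$$

This is nonnegative for a small $\epsilon$ independent of $N$. So $B$ satisfies Assumption 3.1 for large $N$.

*The growth.* The sequence $(x_n,0)$ is an orbit for $B$ that starts in the interior of $\mathbb B_\varrho$. For $1\le n\le N$,

$$B'(y_n,0)(u,w)=\big(\mu u,\ i\epsilon^2s^\alpha(-1)^nw\big).$$

The linearized iteration in the second coordinate is thus (4.1) with $b=\gamma\epsilon^2s^\alpha$. Lemma 4.1 yields

$$\operatorname{Lip}_\varrho(T^N)\ge\tfrac13\exp(cNs^{2\alpha})=\tfrac13\exp(cN^\kappa).$$

This proves Theorem 4.1(ii).

**Example 3** (*A single unstable operator*). We first modify (4.2) near $x=0$, so that infinitely many copies can be nested.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Let $\vartheta$ be smooth and nondecreasing, zero on $[0,1/2]$, equal to the identity on $[1,2]$, and constant on $[3,\infty)$. The map $\Theta(x)=\vartheta(|x|)x/|x|$, with $\Theta(0)=0$, is smooth and monotone. With $\rho=\eta^{3/2}$, replace $\mu x$ in (4.2) by

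$$S(x)=\chi(|x|/\rho)\,\mu x+C_1|\mu|\rho\,\big(1-\chi(|x|/a)\big)\Theta(x/\rho).$$

For a large fixed $C_1$ and large $N$, the modified operator is monotone:

- For $|x|\le a$, the first term can fail to have a monotone Jacobian only when $\rho\le|x|\le2\rho$. There its Jacobian is $O(|\mu|)$, while that of the second term is $C_1|\mu|I$.
- For $a\le|x|\le2a$, the second term has Jacobian $O(\eta^{5/2})$, which is dominated by $\operatorname{Re}\mu\ge c\eta^2$.
- In both regions $\phi=0$, so the two components of $B$ are uncoupled. For $|x|\ge2a$, nothing has changed.

We have $\|S'\|\le C\eta$ and $\|S''\|\le C\eta/\rho$. The $\alpha$-Hölder constant of $S'$ is thus $O(\eta^{1-3\alpha/2})$, which tends to zero. The modified operator retains all the properties established in Example 2. In addition, it vanishes together with its Jacobian at $(x,0)$ for $|x|\le\rho/2$.

We choose such operators $B_1,B_2,\dots$ inductively. At stage $j$, take a radius $\varrho_j\le1/j$ so small that all earlier operators and their Jacobians vanish at $(x,0)$ for $|x|\le\varrho_j$. Construct $B_j$ for this radius and the Hölder constant $2^{-j}M$, and denote its starting triple by $X_j$. Choose its horizon $N_j>N_{j-1}$ so large that:

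1. $B_j$ is $2^{-j}L$-Lipschitz;
2. for the operator $B_1+\dots+B_j$, we have $\|(T^{N_j})'(X_j)\|\ge\exp(N_j^\kappa/\log N_j)+1$;
3. adding $B_j$ changes $(T^{N_i})'(X_i)$ by at most $2^{-j}$ for each $i<j$.

Condition 2 can be met because the earlier operators affect neither the new orbit nor its linearization. Conditions 1 and 3 can be met because $B_j0=0$ and $\sup\|B_j'\|\to0$ as $N_j\to\infty$.

The series $B=\sum_jB_j$ converges locally uniformly together with its derivative, and $B$ satisfies Assumption 3.1. For this operator, $\|(T^{N_j})'(X_j)\|\ge\exp(N_j^\kappa/\log N_j)$ for every $j$. Since $X_j\to0$, Theorem 4.1(iii) follows. $\square$

**Remark 4.1.** Example 2 also works with $\alpha=0$, provided that $\epsilon$ is small enough to make $B$ $L$-Lipschitz and to apply Lemma 4.1. If only monotonicity and the Lipschitz constant are prescribed, the worst-case sensitivity is therefore exponential in $N$, however small the fixed step size is.

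## 5. Conclusion and future research

Under Assumption 3.2 and in each finite dimension $l\ge4$, an $\alpha$-Hölder Jacobian guarantees uniformly Lipschitz dependence of the inertial RFB iterates on bounded sets of starting points if and only if $\alpha\ge2/3$. Below this value, the logarithm of the worst-case Lipschitz constant has the exact order $N^{(2-3\alpha)/(2+\alpha)}$. The step size and the two inertial parameters influence only the constants.

Two cases remain open. In infinite dimensions we have proved uniform stability only for $\alpha=1$, because Lemmas 2.3, 3.2 and 3.3 use the dimension. In dimensions $l\le3$ our upper bound holds, but we do not know the optimal growth. It would also be of interest to decide whether the exponent $2/3$ is critical for the methods of [2] and [3].
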